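# Standard Auctions with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a standard auction, a buyer cannot change who else is served without changing whether he is served himself. Segal's optimal mechanism for unknown demand gives up this property in order to learn from bids. This paper asks what it costs to keep it. Consider a seller with constant marginal cost and $n$ buyers whose valuations are independent draws from a distribution on $[0,1]$. If the density is bounded away from zero and has $s\ge1$ bounded derivatives, and marginal revenue is uniformly increasing, then the minimax loss per buyer in a truthful standard auction is of order $n^{-\min\{2s/(2s+1),\,4/5\}}$. Standard auctions thus converge faster than sequential price experimentation, and as fast as any dominant-strategy mechanism with ex post participation when $s\le2$. Further smoothness does not help them, nor does a parametric model in which the demand curve can rotate about the monopoly point.

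---

A seller who does not know her demand curve can estimate it from the bids she receives. Ilya Segal (2003) shows how to do this optimally: each buyer is quoted the monopoly price for the demand inferred from the other bids. He stresses that the result differs in kind from what he calls a "standard" auction. In the Vickrey auction, or in any auction that clears bids against a preset supply curve, a loser who lowers his bid leaves the set of winners as it was. In Segal's mechanism he changes the seller's estimate, and may thereby get other buyers served. This is the *informational role* of bids.

How much is this role worth? Segal compares his mechanism with two kinds of standard mechanisms, preset supply curves and sequential price experimentation. The present paper compares it with the best standard auction, using his criterion: the rate at which profit per buyer approaches the monopoly profit. The question matters because the informational role invites manipulation. A buyer who expects to lose can move the sales to others at no cost to himself.

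One might guess that standard auctions learn no faster than experimentation, since in both a buyer influences the allocation only through one binary event. The table shows that this guess is wrong. It gives the smallest worst-case loss per buyer, for a constant marginal cost and independent valuations in $[0,1]$. All rows but the first assume a density bounded away from zero and a uniformly increasing marginal revenue.

| What the seller knows | Experimentation | Standard auctions | All pricing mechanisms |
|---|---|---|---|
| Nothing (zero cost, up to logarithms) | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Density has one derivative | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Two derivatives | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $s\ge3$ derivatives | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-2s/(2s+1)}$ |
| The two-parameter model of Section IV | $n^{-1/2}$ | $n^{-4/5}$ | $O(n^{-1})$ |

The column for standard auctions is the paper's contribution. The other two are known or follow from familiar arguments.

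The upper bounds come from a group discount. Before the sale, the seller ranks all groups of $K$ buyers at random. She gives a discount to the best-ranked group whose members all accept the discounted price. A buyer outside this group has no influence on its selection. Yet the rank of the group reveals how many buyers accepted, with a relative error of order $1/K$, whereas trying the price on $K$ buyers gives an error of order $1/\sqrt K$. In the resulting mechanisms, a buyer cannot even change others' *payments* without changing his own allocation.

The lower bound comes from rotating the demand curve about the monopoly point. This changes the optimal quantity while leaving each buyer on the same side of the old price. A standard auction can notice it only through buyers who are close to the price, and these are few, or through buyers whom it misallocates, and these are costly. Balancing the two gives the exponent $4/5$.

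The property defining standard auctions is the allocation version of the *nonbossiness* of Mark Satterthwaite and Hugo Sonnenschein (1981). Debasis Mishra and Abdul Quadir (2014) characterize it for a single object. Renato Paes Leme, Jon Schneider, and Hanrui Zhang (2023) show that the version including payments is what makes a truthful mechanism robust to buyers' secondary concerns about each other. They represent such mechanisms by lists of joint offers, a form that the group discount shares. As far as I know, the speed at which nonbossy mechanisms can learn demand has not been studied, and the best available guarantees were those for experimentation (Robert Kleinberg and Tom Leighton (2003), Josef Broder and Paat Rusmevichientong (2012)).

Other ways of improving on experimentation retain the informational role. The clock auction of Simon Loertscher and Leslie Marx (2020) estimates demand from the losers' exit prices. In the closest work on rates, Yan Dai, Tao Lin, and Aleksandrs Slivkins (2026) show that menus of two lotteries attain, up to logarithms, the rate $n^{-1/2}$ for arbitrary demand and $n^{-2/3}$ under a monotone hazard rate. Like the present paper, they exploit the small variance of the number of valuations in a narrow interval. Their seller, however, uses a buyer's choice of lottery even when it made no difference to what he received.

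Section I defines the mechanisms and the families of demand curves. Section II proves the lower bound, and Section III constructs a mechanism attaining it. Section IV gives an example. Section V derives the rates in Segal's three statistical settings, including that of two simple hypotheses, and Section VI concludes.

## I. Setup

A seller with constant marginal cost $c\in[0,1)$ faces $n$ buyers with unit demands. Their valuations $v_i\in[0,1]$ are drawn independently from an unknown distribution $F$. Write
$$D(p)=\Pr\{v_i\ge p\},\qquad \pi(p)=(p-c)D(p),\qquad \pi^*=\max_p\pi(p).$$

A *pricing mechanism* draws a public random variable $\omega$, independent of the valuations, and quotes buyer $i$ a price $p_i(\mathbf v_{-i},\omega)\in[0,1]$. He wins ($x_i=1$) and pays $p_i$ if his bid exceeds the price, and loses ($x_i=0$) and pays nothing if his bid is below it. Ties may be broken either way. By Segal's Lemma 1, these are all the lotteries over deterministic mechanisms that are dominant-strategy incentive compatible and ex post individually rational, apart from lump-sum subsidies, which only reduce profit. "Mechanism" will always mean pricing mechanism.

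A mechanism is a *standard auction* if for every $\omega$, $i$, $\mathbf v$, and $v_i'$,
$$x_i(v_i',\mathbf v_{-i},\omega)=x_i(\mathbf v,\omega)\quad\Longrightarrow\quad \mathbf x(v_i',\mathbf v_{-i},\omega)=\mathbf x(\mathbf v,\omega).$$
It is *fully nonbossy* if the same premise also implies that all payments are unchanged.[^1] An *experimentation mechanism* approaches the buyers in turn, with prices that depend only on $\omega$ and on earlier purchase decisions. Every experimentation mechanism is fully nonbossy.

[^1]: The conditions must be imposed for each $\omega$. If they were imposed on winning probabilities, any mechanism could meet them by quoting a uniformly random price with a tiny probability.

The loss per buyer is
$$L(F)=\frac1n\sum_i E\,[\pi^*-\pi(p_i)].\tag{1}$$
A class of mechanisms has *rate* $\alpha_n$ on a family $\mathcal F$ if the infimum over the class of $\sup_{F\in\mathcal F}L(F)$ lies between two positive multiples of $\alpha_n$ for all large $n$.

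The lower bounds for standard auctions use the following form of a well-known link between nonbossiness and Maskin monotonicity (see Lars-Gunnar Svensson (1999)).

LEMMA 1: *Fix $\omega$ in a standard auction. If $\mathbf x(\mathbf v)\ne\mathbf x(\mathbf v')$, then $(x_i(\mathbf v)-x_i(\mathbf v'))(v_i-v_i')>0$ for some $i$.*

PROOF:

Suppose that there is no such $i$. Let $v_i''=\max\{v_i,v_i'\}$ if $i$ wins at both profiles, $v_i''=\min\{v_i,v_i'\}$ if he loses at both, and $v_i''=v_i$ otherwise. Then $\mathbf v''$ is obtained from either profile by weakly raising the winners' bids and weakly lowering the losers' bids. Make these changes one at a time. None alters the allocation of the buyer concerned, so none alters $\mathbf x$. Hence $\mathbf x(\mathbf v)=\mathbf x(\mathbf v'')=\mathbf x(\mathbf v')$. ∎

Fix $\Lambda>1$. For an integer $s\ge1$, let $\mathcal F_s$ consist of the distributions with an $s$ times continuously differentiable density $f$ on $[0,1]$ such that
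$$1/\Lambda\le f\le\Lambda,\qquad |f^{(k)}|\le\Lambda\ \ (1\le k\le s),\qquad m'\ge1/\Lambda,$$
where $m(v)=v-D(v)/f(v)$ is marginal revenue. Such a distribution has a unique monopoly price $p^*$, given by $m(p^*)=c$. Put $q^*=D(p^*)$ and call $(p^*,q^*)$ the *monopoly point*.

We have $m(0)\le-1/\Lambda$, $m(1)=1$, $m'\le2+\Lambda^3$, and $\pi'=-(m-c)f$. Hence there are $\delta\in(0,1/2)$ and $\Gamma>1$ such that, throughout $\mathcal F_1$,
$$p^*\in[\delta,1-\delta],\qquad \frac1\Gamma\le\frac{\pi'(p)}{p^*-p}\le\Gamma\quad(p\neq p^*).\tag{2}$$
In particular, $\pi^*-\pi(p)$ lies between two fixed positive multiples of $(p-p^*)^2$. Say that buyer $i$ is *misallocated* if $x_i\ne\mathbf 1\{v_i\ge p^*\}$. Since $p_i$ is independent of $v_i$, integrating $\pi'$ in (1) gives
$$nL(F)=\sum_iE\big[\,|m(v_i)-c|\cdot\mathbf 1\{i\text{ is misallocated}\}\big].\tag{3}$$

Below, $C$ denotes a positive constant that depends only on $c$ and on the family considered, and may change from line to line. For a random variable, $\|Y\|=(EY^2)^{1/2}$. Total variation distance is denoted by $\mathrm{TV}$.

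## II. The Limits of Standard Auctions

Consider two distributions $F_0,F_1\in\mathcal F_1$, whose associated objects carry the subscripts 0 and 1, such that
$$D_1(p_0^*)=D_0(p_0^*),\qquad |p_1^*-p_0^*|=\varepsilon>0,\tag{4}$$
$$\sup|f_1-f_0|\le B\varepsilon.\tag{5}$$
A family $\mathcal F\subset\mathcal F_1$ *admits rotations* if, for some fixed $B$, it contains such a pair for every sufficiently small $\varepsilon$.

Given a mechanism, put $L=L(F_0)+L(F_1)$, and let $\Delta$ be the total variation distance between the laws of $(\mathbf x,\omega)$ under $F_0$ and $F_1$. We first note that a profitable mechanism must reveal the distribution through its allocation.

LEMMA 2: *Under (4), every mechanism satisfies $\Delta\ge1-C(\sqrt L+n^{-1/2})/\varepsilon$.*

PROOF:

Under $F_j$, buyer $i$ is misallocated with probability at most $\Lambda E|p_i-p_j^*|$. By (1), (2), and the Cauchy–Schwarz inequality, the expected share of misallocated buyers is at most $C\sqrt L$. The quantity sold, $X=\sum_ix_i$, therefore satisfies
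$$E_j|X/n-q_j^*|\le C\sqrt L+n^{-1/2}.$$
By (4), $|q_1^*-q_0^*|=|D_1(p_1^*)-D_1(p_0^*)|\ge\varepsilon/\Lambda$. Now consider the event that $X/n$ is closer to $q_0^*$ than to $q_1^*$, and apply Markov's inequality under each distribution. ∎

The next lemma limits what the allocation of a standard auction can reveal. Its first term accounts for the buyers within distance $r$ of the monopoly price, and its second for the misallocated buyers farther away.

LEMMA 3: *Under (4) and (5), every standard auction satisfies*
$$\Delta\le C\varepsilon\Big(\sqrt{nr}+\frac{nL}{r}\Big)\qquad\text{whenever }2\varepsilon\le r\le\delta/2.$$

PROOF:

Divide $[0,1]$ into the window $W=[p_0^*-r,p_0^*+r]$ and the intervals $I_-$ below it and $I_+$ above it. Define a distribution $G$ with density
$$g=f_0\ \text{ on }W,\qquad g=\frac{F_0(I_\pm)}{F_1(I_\pm)}\,f_1\ \text{ on }I_\pm.$$
By (4) and (5), $|F_0(I_\pm)-F_1(I_\pm)|\le B\varepsilon r$, while $F_1(I_\pm)\ge\delta/(2\Lambda)$. Thus $|g-f_1|\le B\varepsilon$ on $W$ and $|g-f_1|\le C\varepsilon r$ elsewhere, so $\int(g-f_1)^2/f_1\le C\varepsilon^2r$. This integral bounds the Kullback–Leibler divergence, and Pinsker's inequality gives
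$$\tau:=\mathrm{TV}(G^n,F_1^n)\le C\varepsilon\sqrt{nr}.\tag{6}$$

The distributions $F_0$ and $G$ agree on $W$ and give the same mass to each of $I_-$ and $I_+$. We can therefore couple $v_i\sim F_0$ with $v_i'\sim G$ as follows. The two coincide on the common mass $\min\{f_0,g\}$, and the remaining masses are matched within $I_-$ and within $I_+$. Since $\sup|g-f_0|\le C\varepsilon$ and $f_0\ge1/\Lambda$,
$$\Pr\{v_i\ne v_i'\mid v_i\}=\Big(1-\frac{g(v_i)}{f_0(v_i)}\Big)^+\le C\varepsilon,\qquad \Pr\{v_i\ne v_i'\mid v_i'\}=\Big(1-\frac{f_0(v_i')}{g(v_i')}\Big)^+\le C\varepsilon.\tag{7}$$
Couple the buyers independently, and run the auction on $\mathbf v$ and $\mathbf v'$ with the same $\omega$.

Let $Z(\mathbf v)$ be the set of buyers who, at $\mathbf v$, win with a bid in $I_-$ or lose with a bid in $I_+$. Under either $F_j$, such a buyer is misallocated and has $|m_j(v_i)-c|\ge r/(2\Lambda)$. By (3),
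$$E_0|Z|+E_1|Z|\le2\Lambda nL/r.\tag{8}$$

Suppose that $\mathbf x(\mathbf v)\ne\mathbf x(\mathbf v')$. By Lemma 1, some buyer $i$ has both a different bid and a different allocation at the two profiles. His two bids lie in the same outer interval, so he belongs to $Z(\mathbf v)$ or to $Z(\mathbf v')$. Conditional on $(\mathbf v,\omega)$, the probability that some member of $Z(\mathbf v)$ has $v_i\neq v_i'$ is at most $\min\{1,C\varepsilon|Z(\mathbf v)|\}$, by (7). The same holds with $\mathbf v'$ in place of $\mathbf v$. Hence
$$\begin{aligned}\Pr\{\mathbf x(\mathbf v)\ne\mathbf x(\mathbf v')\}&\le E_0\min\{1,C\varepsilon|Z|\}+E_G\min\{1,C\varepsilon|Z|\}\\&\le C\varepsilon\,(E_0|Z|+E_1|Z|)+\tau.\end{aligned}$$
Finally, $\Delta\le\Pr\{\mathbf x(\mathbf v)\ne\mathbf x(\mathbf v')\}+\tau$. The result follows from (6) and (8). ∎

PROPOSITION 1: *Suppose that $\mathcal F\subset\mathcal F_1$ admits rotations. Then there is $\gamma>0$ such that for all large $n$, every standard auction has $\sup_{\mathcal F}L(F)\ge\gamma n^{-4/5}$, and every experimentation mechanism has $\sup_{\mathcal F}L(F)\ge\gamma n^{-1/2}$.*

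PROOF:

Take $r=n^{-1/5}$ and $\varepsilon=\eta n^{-2/5}$, and write $L=\lambda n^{-4/5}$. For a standard auction and large $n$, Lemmas 2 and 3 give
$$1\le C\Big(\frac{\sqrt\lambda+n^{-1/10}}{\eta}+\eta+\eta\lambda\Big),$$
where $C$ does not depend on $\eta$. Fixing $\eta=1/(2C)$ bounds $\lambda$ away from zero.

The second claim is the "uninformative price" argument of Broder and Rusmevichientong (2012). By (4) and (5),
$$|D_1(p)-D_0(p)|\le B\varepsilon\min\{|p-p_0^*|,\,p,\,1-p\},$$
while $D_1(p)(1-D_1(p))\ge p(1-p)/\Lambda^2$. The Kullback–Leibler divergence of one purchase decision at price $p$ is thus at most $C\varepsilon^2(p-p_0^*)^2$. The chain rule, (2), and Pinsker's inequality give $\Delta\le C\varepsilon\sqrt{nL}$. With $\varepsilon=n^{-1/4}$ and $L=\lambda n^{-1/2}$, Lemma 2 yields $1\le C(\sqrt\lambda+n^{-1/4})$. ∎

## III. Learning from Group Discounts

### A. *The discount auction*

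A *discount auction* for $N$ buyers is specified by prices $a_1<\dots<a_J$ and a group size $K\le N$. For each $j<J$, every set $A$ of $K$ buyers receives a *score* $\xi_j(A)$. The scores are independent exponential variables with mean one, and are part of $\omega$.

A clock passes through the prices in increasing order. At step $j$, the buyers with bids below $a_j$ leave empty-handed. Let $B_j$ be the set of those still present.

- If $j<J$ and $|B_j|\ge K$, let $A_j$ be the $K$-element subset of $B_j$ with the lowest score $\xi_j$, ties being broken in a fixed order.
- Otherwise let $A_j=B_j$.

The members of $A_j$ buy at price $a_j$ and leave. Call $(A_1,\dots,A_J)$ the *record* of the auction. A posted price is the case $J=1$.

LEMMA 4: *A discount auction is a pricing mechanism whose prices lie in $\{a_1,\dots,a_J\}$. A buyer cannot change its record without changing his own allocation.*

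PROOF:

Fix the scores and $\mathbf v_{-i}$, and let $j$ be the step at which $i$ buys if he bids 1. Every bid of at least $a_j$ produces the same record. Now let him bid less than $a_j$. Removing an unselected buyer from $B_k$ does not change $A_k$. By induction, $A_1,\dots,A_{j-1}$ are as before, and the buyers present at step $j$ are the same as before except for $i$. So all such bids lose, and all produce one and the same record. ∎

Suppose that the seller runs discount auctions on disjoint batches of buyers, choosing the prices for each batch from $\omega$ and the earlier records. By Lemma 4, the combined mechanism is a fully nonbossy pricing mechanism. She may therefore use anything that she can infer from the records.

LEMMA 5: *From $A_j$ and the scores, the seller can compute an estimate $\hat b_j$ of $b_j=|B_j|$ such that, for all $y>0$,*
$$\Pr\{|\hat b_j-b_j|>2yN/K\mid B_j\}\le2e^{-y}.$$

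PROOF:

If $j=J$ or $|A_j|<K$, then $b_j=|A_j|$. Otherwise $\xi=\xi_j(A_j)$ is the minimum of $\binom{b_j}{K}$ scores, and the scores of step $j$ are independent of $B_j$. Conditional on $B_j$, the variable $U=\xi\binom{b_j}{K}$ is thus exponential with mean one. Let $\hat b_j$ minimize $|\log(\xi\binom bK)|$ over $b\in\{K,\dots,N\}$. Then
$$\Big|\log\binom{\hat b_j}{K}-\log\binom{b_j}{K}\Big|\le2|\log U|.$$
For $K\le b<N$,
$$\log\binom{b+1}K-\log\binom bK=-\log\Big(1-\frac K{b+1}\Big)\ge\frac KN.$$
Hence $|\hat b_j-b_j|\le2(N/K)|\log U|$. Finally, $\Pr\{|\log U|>y\}\le2e^{-y}$. ∎

Estimating the size of a set from the smallest of its members' random scores is a familiar device (Edith Cohen (1997)). What matters here is that groups are scored, much as random groups of coordinates are used in Michel Talagrand's (1996) construction of monotone sets. Selecting the $K$ best individuals would give an error of order $N/\sqrt K$ in place of $N/K$.

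### B. *Finding the monopoly price*

The seller will move her price in the direction of an estimate of $\pi'$, in the manner of Jack Kiefer and Jacob Wolfowitz (1952). We state this step separately because it is used again in Section V.

LEMMA 6: *Let $\mathcal F\subset\mathcal F_1$ and $\alpha\in(0,1)$. Suppose that for each $N\geq1$ and $p\in[\delta,1-\delta]$ there is a mechanism for $2N$ buyers which, for all $F\in\mathcal F$,*

*(i) yields an estimate $\hat g$ with $\|\hat g-\pi'(p)\|\le CN^{-\alpha/2}$, and*

*(ii) has total expected loss at most $C\,(N(p-p^*)^2+N^{1-\alpha})$.*

*Then running these mechanisms on successive batches, with $p$ determined by the earlier estimates, gives $\sup_{\mathcal F}L(F)\le Cn^{-\alpha}$.*

PROOF:

Put $\rho=1-\Gamma^{-2}$, choose $\sigma>1$ with $\sigma\rho<1$, and let $N_t=\lceil\sigma^t\rceil$. Take a grid of $n+1$ equally spaced points from $\delta$ to $1-\delta$, and start at any grid point $z_0$. Stage $t$ sells to $2N_t$ new buyers with $p=z_t$, using fresh randomization. The next price $z_{t+1}$ is the grid point nearest to $z_t+\hat g_t/\Gamma$. When fewer than $2N_t$ buyers remain, they are all offered $z_t$.

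By (2), $|p+\pi'(p)/\Gamma-p^*|\le\rho|p-p^*|$. Rounding adds at most $1/n$ to the distance from $p^*$. Thus $e_t=\|z_t-p^*\|$ satisfies
$$e_{t+1}\le\rho e_t+C\sigma^{-\alpha t/2}.$$
Since $\sigma\rho<1$, it follows that $e_t\le C\sigma^{-\alpha t/2}$. By (ii), stage $t$ loses at most $C\sigma^{(1-\alpha)t}$, and the same bound holds for the final posted price. The last index satisfies $\sigma^{t}\le\sigma n$, so the losses sum to at most $Cn^{1-\alpha}$. ∎

PROPOSITION 2: *For $s\in\{1,2\}$ there is a deterministic, fully nonbossy mechanism with $\sup_{\mathcal F_s}L(F)\le Cn^{-2s/(2s+1)}$.*

PROOF:

We construct a randomized mechanism here, and remove the randomization in the Appendix.

Consider first a discount auction for $N$ buyers with prices $p-r$ and $p$, where $p\in[\delta,1-\delta]$ and $0<r\le\delta$. Let $X$ be the quantity sold. Estimate $\mu(r)=F(p)-F(p-r)$ by
$$\hat\mu(r)=(\hat b_1-X)/N.$$
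Let $M$ be the number of buyers with valuations in $[p-r,p)$, and $M'$ the number of these who belong to $A_1$. Then
$$N\hat\mu(r)=M+(\hat b_1-b_1)-M',\qquad X=|\{i:v_i\ge p\}|+M'.$$
Here $\|M-N\mu(r)\|\le C\sqrt{Nr}$, and $\|\hat b_1-b_1\|\le CN/K$ by Lemma 5. Conditional on $B_1$ and the scores, $M'$ is binomial with at most $K$ trials and success probability $\mu(r)/D(p-r)$. Since $D(p-r)\ge\delta/\Lambda$, we get $\|M'\|\le C(\sqrt{Kr}+Kr)$. Using $K\le N$,
$$\|\hat\mu(r)-\mu(r)\|\le C\Big(\sqrt{\frac rN}+\frac1K+\frac{Kr}N\Big),\qquad \Big\|\frac XN-D(p)\Big\|\le C\Big(\frac1{\sqrt N}+\frac{Kr}N\Big).\tag{9}$$

A buyer whose price is $p-r$ belongs to $A_1$ with conditional probability $D(p-r)$. The expected number of such buyers is therefore at most $K/D(p-r)\le CK$. By (2), the total expected loss of the auction is at most
$$C\,(N(p-p^*)^2+Kr^2).\tag{10}$$

Now put $\beta=1/(2s+1)$ and choose
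$$r=\tfrac\delta2N^{-\beta},\qquad K=\lceil N^{(s+1)\beta}\rceil.$$
Run two such auctions on $N$ buyers each, with discounts $r$ and $2r$. With $X$ the quantity sold in the first, let
$$\hat g=\frac XN-(p-c)\,\frac{4\hat\mu(r)-\hat\mu(2r)}{2r}.$$
By Taylor's theorem, $(4\mu(r)-\mu(2r))/(2r)=f(p)+O(r^s)$ for $s\in\{1,2\}$. Each of the three terms in the first bound of (9) is $O(N^{-(s+1)\beta})$. Since $\pi'(p)=D(p)-(p-c)f(p)$, we obtain
$$\|\hat g-\pi'(p)\|\le CN^{-s\beta}.$$
This is condition (i) of Lemma 6 with $\alpha=2s\beta=1-\beta$. Condition (ii) follows from (10), because
$$Kr^2\le CN^{(s-1)\beta}\le CN^{\beta}\quad\text{for }s\le2.$$
The estimate $\hat g$ uses only records and scores, so the mechanism of Lemma 6 is fully nonbossy. ∎

For $s=2$, the seller gives a discount of order $N^{-1/5}$ to about $N^{3/5}$ of the $N$ buyers in a batch. At this point the bound on the cost of the discounts just matches the bound on the cost of the statistical error. Proposition 1 shows that no standard auction can improve on this balance.

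## IV. A Parametric Example

Let $c=0$, and let demand be
$$D(p|\theta)=(1-p)\,[1+\theta_1p+\theta_2p(2p-1)],\tag{11}$$
where $\theta$ ranges over a small disk centered at zero. At $\theta=0$ the valuations are uniform and $m'=2$. The densities are quadratic polynomials, so for a small enough disk the family lies in every $\mathcal F_s$. Differentiating the first-order condition gives
$$p^*(\theta)=\frac12+\frac{\theta_1+\theta_2}8+O(|\theta|^2),\qquad q^*(\theta)=\frac12+\frac{\theta_1-\theta_2}8+O(|\theta|^2).\tag{12}$$

An unrestricted seller has an easy task. The parameter is an affine function of $D(1/2|\theta)$ and $D(3/4|\theta)$. She can estimate it from $\mathbf v_{-i}$ with mean squared error $O(1/n)$, project the estimate onto the closed disk, and quote buyer $i$ the corresponding monopoly price. Since $p^*(\cdot)$ is Lipschitz, her loss per buyer is $O(1/n)$.

On the other hand, the curves with $\theta_1=0$ all pass through $(1/2,1/2)$, the monopoly point of the uniform distribution. By (12), their monopoly prices move in proportion to $\theta_2$, to first order. The family therefore admits rotations. By Propositions 1 and 2, the rate of standard auctions on it is $n^{-4/5}$.

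Thus the seller's *total* loss stays bounded when bids may play an informational role, and grows as $n^{1/5}$ when they may not. Under experimentation it grows at least as $n^{1/2}$.

## V. Rates of Convergence

We now take up Segal's three kinds of prior knowledge in turn.

### A. *Hypothesis testing*

With finitely many possible distributions, Segal shows that the optimal loss is exponentially small, while experimentation generically has rate $1/n$. For two distributions, standard auctions match one or the other, apart from boundary cases. They match experimentation when the higher demand calls for the smaller sale.

PROPOSITION 3: *Let $\mathcal F=\{F_0,F_1\}\subset\mathcal F_1$, with $p_0^*<p_1^*$.*

*(a) If $q_0^*<q_1^*$, or if $D_0(w)>D_1(w)$ for some $w\in[p_0^*,p_1^*]$, then some standard auction has an exponentially small loss under both distributions.*

*(b) If $q_0^*>q_1^*$ and $D_0<D_1$ throughout $[p_0^*,p_1^*]$, then there is $\gamma>0$ such that every standard auction has $L(F_0)+L(F_1)\ge\gamma/n$.*

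PROOF:

(a) If $q_0^*<q_1^*$, use the Vickrey auction with a supply curve that offers $\lceil n(q_0^*+q_1^*)/2\rceil$ units at $p_0^*$ and any further units at $p_1^*$.

If $D_0(w)>D_1(w)$, let $k=\lceil n(D_0(w)+D_1(w))/2\rceil$. Serve all bids of at least $p_0^*$ when $k$ or more bids reach $w$, and otherwise serve all bids of at least $p_1^*$. A buyer's price is $p_0^*$, $w$, or $p_1^*$, according as the number of other bids reaching $w$ is at least $k$, exactly $k-1$, or smaller. He can affect the others' allocations only in the second case, and only by changing his own.

Both auctions are standard. In both, Hoeffding's inequality shows that under $F_j$ a buyer faces $p_j^*$ except with exponentially small probability.

(b) Choose $\varepsilon>0$ so small that $D_0<D_1$ on $I=[p_0^*-\varepsilon,p_1^*+\varepsilon]$ and the interval $Q=(D_1(p_1^*-\varepsilon),D_0(p_0^*+\varepsilon))$ is nonempty. Draw independent uniform variables $u_i$, put $v_i^j=D_j^{-1}(u_i)$, and run the auction on $\mathbf v^0$ and $\mathbf v^1$ with the same $\omega$. A *mistake* at $\mathbf v^j$ is a winner with a valuation below $p_j^*-\varepsilon$, or a loser with a valuation above $p_j^*+\varepsilon$.

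Suppose that there is no mistake at either profile. A loser at $\mathbf v^0$ has $u_i\ge D_0(p_0^*+\varepsilon)$, hence $v_i^1<p_1^*-\varepsilon$, so he also loses at $\mathbf v^1$. A buyer who wins at $\mathbf v^0$ and loses at $\mathbf v^1$ has $v_i^0\ge p_0^*-\varepsilon$ and $v_i^1\le p_1^*+\varepsilon$. If he had $v_i^1<v_i^0$, then $[v_i^1,v_i^0]$ would contain some $w\in I$, giving the contradiction $D_1(w)\le u_i\le D_0(w)$. So $v_i^0\le v_i^1$, and Lemma 1 yields $\mathbf x(\mathbf v^0)=\mathbf x(\mathbf v^1)$.

But if $u_1\in Q$ and there is no mistake, buyer 1 wins at $\mathbf v^0$ and loses at $\mathbf v^1$. A mistake therefore occurs with probability at least the length $|Q|$. By (3), $n(L(F_0)+L(F_1))\ge|Q|\varepsilon/\Lambda$. ∎

Case (b) occurs in (11) for the parameters $(0,0)$ and $(t,2t)$ with small $t>0$.

### B. *Parametric estimation*

If all distributions in a subfamily of $\mathcal F_1$ have the same monopoly quantity $q^*$, the Vickrey auction of $\lceil nq^*\rceil$ units loses $O(1/n)$ per buyer, since its prices are sample quantiles. This is an instance of the idea of Paul Klemperer and Margaret Meyer (1989) of drawing a supply curve through the ex post optimal points. When the monopoly points fill a region of the plane, no such curve exists, and the barrier of Proposition 1 applies.

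PROPOSITION 4: *Let $\Theta\subset\mathbb R^d$ be open and $\{F(\cdot|\theta)\}_{\theta\in\Theta}\subset\mathcal F_2$. Suppose that $f(v|\theta)$ is Lipschitz in $\theta$, uniformly in $v$, and that $\theta\mapsto(p^*(\theta),q^*(\theta))$ is continuously differentiable, with a derivative of rank two at some point. Then both standard auctions and fully nonbossy mechanisms have rate $n^{-4/5}$.*

PROOF:

Proposition 2 gives the upper bound. Let the rank be two at $\bar\theta$, and put $F_1=F(\cdot|\bar\theta)$. The point $(p_1^*+\varepsilon,D_1(p_1^*+\varepsilon))$ is within $O(\varepsilon)$ of the monopoly point of $F_1$. By the Implicit Function Theorem, for small $\varepsilon$ it is the monopoly point of some $F_0=F(\cdot|\theta)$ with $|\theta-\bar\theta|=O(\varepsilon)$. This pair satisfies (4) and (5), so Proposition 1 applies. ∎

By comparison, Segal obtains a loss of order $1/n$ under the usual conditions for maximum likelihood estimation.

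### C. *Nonparametric estimation*

PROPOSITION 5: *Let $s\ge1$. On $\mathcal F_s$, experimentation has rate $n^{-1/2}$, and the class of all mechanisms has rate $n^{-2s/(2s+1)}$. Both standard auctions and fully nonbossy mechanisms have rate*
$$n^{-\min\{2s/(2s+1),\,4/5\}},$$
*whether or not randomization is allowed.*

PROOF:

For the upper bounds, Proposition 2 and the inclusion $\mathcal F_s\subset\mathcal F_2$ for $s\ge2$ cover the two nonbossy classes. The other two follow from Lemma 6. An experimenting seller posts $p$ and $p-r$ to $N$ buyers each, with $r=\delta N^{-1/4}$. The difference quotient estimates $f(p)$ with error $O(r+1/(r\sqrt N))$, which gives $\alpha=1/2$. An unrestricted seller posts $p$ and reads the bids. A kernel estimator has error $O(N^{-s/(2s+1)})$ at $p$ (Alexandre Tsybakov (2009, Section 1.2)), which gives $\alpha=2s/(2s+1)$.

Since $\mathcal F_s$ contains the family (11), Proposition 1 gives the lower bounds $n^{-4/5}$ and $n^{-1/2}$. It remains to prove the lower bound for all mechanisms, by the usual two-point method.

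Let $F_0$ be uniform. Take a smooth even function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. With $r=n^{-1/(2s+1)}$, put
$$f_1(v)=1+\eta r^s\psi\big((v-p_0^*)/r\big).$$
For a small constant $\eta$ and large $n$, we have $F_1\in\mathcal F_s$ and $D_1(p_0^*)=D_0(p_0^*)$. Also $\pi_1'(p_0^*)=-(p_0^*-c)\eta r^s$, so by (2) condition (4) holds with $\varepsilon\ge\eta r^s/C$. As in (6),
$$\Delta\le\mathrm{TV}(F_0^n,F_1^n)\le C\eta\sqrt{nr^{2s+1}}=C\eta\le1/2$$
for small $\eta$. Since $\sqrt n\,r^s\to\infty$, Lemma 2 gives $L\ge r^{2s}/C$. ∎

Finally, the seller may know nothing about demand at all. She can then use discount auctions with many prices to estimate the whole demand curve at once. The proof of the following result is in the Appendix.

PROPOSITION 6: *For $n\ge2$ there is a randomized, fully nonbossy mechanism with $L(F)\le Cn^{-1/2}\log^2n$ for every distribution $F$ on $[0,1]$.*

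For $c=0$, no mechanism improves on $n^{-1/2}$ in this setting, because each $p_i$ is a price learned from $n-1$ samples (Zhiyi Huang, Yishay Mansour, and Tim Roughgarden (2018)). The rate of experimentation is $n^{-1/3}$, up to logarithms (Kleinberg and Leighton (2003)).

## VI. Conclusion

This paper has measured the value of the informational role of bids, and found that it depends on how much the seller already knows. If she knows nothing, forgoing this role raises her worst-case loss by at most a polylogarithmic factor (at zero cost). If she knows only that demand is regular, with a density having one or two derivatives, the factor is a constant. With more smoothness, or in the parametric model of Section IV, it is a power of $n$. With two hypotheses it can be exponential.

Two questions remain. First, the results concern rates, and do not identify the optimal standard auction for a given prior and a given number of buyers. Second, the discount auction uses an exponentially long ranking of groups. The paper does not determine whether a standard auction whose rule can be evaluated in polynomial time attains the same rates.

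## Appendix: Proofs of Propositions 2 and 6

COMPLETION OF THE PROOF OF PROPOSITION 2: We first reduce the randomization to a few bits, following Ilan Newman (1991), and then obtain these bits from purchase decisions. We may assume that $n$ is large.

Put $h=\lceil4\log_2n\rceil$ and $k=\lceil2\Lambda\log n\rceil$. Set aside $hk$ buyers, and consider the randomized mechanism for the others. Its prices lie in a set of size at most $Cn^2$ that does not depend on $\omega$. Its outcome depends on a bid only through comparisons with these prices. There are thus only $\exp(O(n\log n))$ profiles to distinguish, and at each the profit lies in $[-n,n]$.

Draw $2^h\ge n^4$ independent copies of $\omega$. By Hoeffding's inequality, the average profit of the copies at a given profile differs from the expected profit by more than 1 with probability at most $2e^{-n^2/2}$. Hence some list of $2^h$ values of $\omega$ has an error of at most 1 at every profile. Fix such a list.

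Offer the price $1/2$ to the buyers set aside, in $h$ batches of $k$, and record the parity of the sales in each batch. Since $|1-2D(1/2)|\le1-1/\Lambda$, these are independent bits, each within $(1-1/\Lambda)^k\le n^{-2}$ of a fair coin. Use them to select $\omega$ from the list. The selection is within $hn^{-2}$ of uniform in total variation.

The resulting mechanism is deterministic. It is fully nonbossy because the buyers set aside matter only through their purchases. The total loss rises by at most $C(hk+1+h/n)=O(\log^2n)$, which is $O(n^{1/(2s+1)})$. ∎

PROOF OF PROPOSITION 6: Assume that $n$ is large, and put $\ell=\log n$ and $\bar J=\lceil\sqrt n\rceil$. Consider the grid of prices $c+(1-c)j/\bar J$, for $0\le j<\bar J$. Rounding a monopoly price down shows that the best grid price loses at most $1/\bar J$.

The mechanism eliminates prices in stages, as is common in bandit problems. Initially all grid prices are *active*. Stage $t=0,1,\dots$ has the parameters
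$$\varepsilon=2^{-t},\qquad K=\lceil C_0\ell/\varepsilon\rceil,\qquad N=12\bar JK,$$
where $C_0$ is a large constant. If fewer than $N$ buyers remain, they are offered the lowest active price and the mechanism ends.

Otherwise the stage runs a discount auction with $N$ seats, at the active prices $a_1<\dots<a_J$. For each seat, a fair public coin decides whether its buyer is replaced by a fictitious bidder who bids 1. A replaced buyer is simply offered $a_1$. Lemma 4 still applies, with the fictitious bidders included in the record. The bids in the auction are independent, with demand curve $d=(1+D)/2\ge1/2$.

We claim that the record and the scores yield estimates of all the $D(a_j)$ within $\varepsilon$, except with probability $O(n^{-2})$. In proving the claim, the constants $C$ do not depend on $C_0$.

Let $\rho_1=d(a_1)$ and $\rho_j=d(a_j)/d(a_{j-1})$ for $j>1$. Then $\rho_j\ge1/2$ and $\sum_j(1-\rho_j)\le\log2$. Let $n_j$ be the number of bidders entering step $j$, so that $n_1=N$ and $n_{j+1}=b_j-|A_j|$. Conditional on the scores and on $B_1,\dots,B_{j-1}$, each of these bidders stays at step $j$ independently with probability $\rho_j$.

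Except with probability $e^{-N/18}$, at least $N/3$ bidders are fictitious. At most $JK\le N/12$ of them leave before the last step. On this event, $n_j\ge b_j\ge N/4$ for all $j$, and $|A_j|=K$ for all $j<J$.

Put $Y_j=b_j/(n_j\rho_j)-1$ if $n_j\ge N/4$, and $Y_j=0$ otherwise. Reveal the bidders' decisions one at a time. Each $Y_j$, and each sum $Y_1+\dots+Y_j$, is then a sum of martingale differences bounded by $R=8/N$, with total conditional variance at most $V=(8/N)\log2$. By David Freedman's (1975) inequality, such a sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2Ry))$. So except with probability $O(n^{-2})$, all these quantities are at most $C\sqrt{\ell/N}$ in absolute value.

Since $N\le n$, we have $\varepsilon\ge n^{-1/2}$, and therefore $\ell/N\le\varepsilon^2/C_0$. Also $\sum_jY_j^2\le CJ\ell/N\le C\varepsilon/C_0$. The product-limit estimator of Edward Kaplan and Paul Meier (1958),
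$$T_j=\frac{b_j}N\prod_{k<j}\frac{b_k}{b_k-K}=\prod_{k\le j}\frac{b_k}{n_k}=d(a_j)\prod_{k\le j}(1+Y_k),$$
thus satisfies $|\log(T_j/d(a_j))|\le C\varepsilon/\sqrt{C_0}$ for all $j$, once $C_0$ is large.

The seller may not use the $b_k$, so she replaces them in the first expression for $T_j$ by the estimates $\hat b_k$, truncated to $[N/4,N]$. On this range, the absolute values of the partial derivatives of $\log T_j$ sum to at most
$$\frac4N+\frac{24JK}{N^2}\le\frac6N.$$
By Lemma 5, $|\hat b_k-b_k|\le6\ell N/K$ for all $k$, except with probability $O(n^{-2})$. The replacement then changes $\log T_j$ by at most $36\ell/K\le36\varepsilon/C_0$. Since $D=2d-1$, a large enough $C_0$ proves the claim.

At the end of the stage, the seller estimates the profit at each active price, and discards the prices whose estimates are more than $2\varepsilon$ below the highest. She uses only records and scores, so the mechanism is fully nonbossy.

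There are $O(\ell)$ stages. If the estimates in all stages before $t$ are accurate, the best grid price is still active at stage $t$, and every active price earns within $8\cdot2^{-t}$ of it. Relative to the best grid price, each stage, including the final one, then loses at most $8\varepsilon N\le C\sqrt n\,\ell$. Inaccurate estimates add $O(\ell/n)$ to the total expected loss, and the grid adds at most $\sqrt n$. The total is $O(\sqrt n\,\ell^2)$. ∎
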